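\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathcal P}}
\def\Q{{\mathcal Q}}
\def\T{{\mathbf T}}
\def\Var{\operatorname{Var}}

\title{Shortfall risk, R\'enyi divergence, and transport inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Using shortfall risk measures, Lacker showed that the transport inequality $\T_1$ is unchanged, up to a constant, when relative entropy is replaced by the R\'enyi divergence of infinite order, and he asserted the same of $\T_2$. We determine how far this substitution extends. For $1\le p<\infty$ and $1<r\le\infty$, the version of $\T_p$ with the divergence of order $r$ implies $\T_p$ on all complete separable metric spaces if and only if either $p=1$, or $p\neq2$ and $r<\infty$. For $p=1$ and $r=\infty$ we compute exactly the factor lost in the constant. For $p>1$ we find its order, uniformly in $p$ and $r$. With $r<\infty$ fixed, it grows like $(2-p)^{-1/2}$ as $p\uparrow2$ and like $(p-2)^{-1}$ as $p\downarrow2$. At $p=2$ we construct a counterexample for every subexponential loss function with positive slope and a quadratic remainder at the origin. The method also shows that for $1<p<\infty$, $p\ne2$, the inequality $\T_p$ is equivalent to $\T_1$ together with a Poincar\'e inequality involving the $L^{p/(p-1)}$ norm of the gradient.
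\end{abstract}

\maketitle

\section{Introduction}

This paper asks when, and at what cost, the relative entropy in a transport inequality can be traded for a larger divergence. The question comes from Lacker's study \cite{lacker} of concentration for convex risk measures. Let $(\Omega,d)$ be a complete separable metric space, let $1\le p<\infty$, and let $P$ be a Borel probability measure with a finite moment of order $p$. Write $\P_P^\infty$ for the set of probability measures $Q$ with a bounded density $Z=dQ/dP$. The R\'enyi divergences are
\[
H_r(Q|P)=\frac{\log\E[Z^r]}{r-1}\quad(1<r<\infty),\qquad H_1(Q|P)=\E[Z\log Z],\qquad H_\infty(Q|P)=\log\|Z\|_\infty .
\]
They increase with $r$, and $H:=H_1$ is the relative entropy. With $W_p$ denoting the Wasserstein distance, let $C_{p,r}=C_{p,r}(P)$ be the least $C\in[0,\infty]$ such that
\begin{align}
W_p(P,Q)^2\le C\,H_r(Q|P),\quad\text{for all }Q\in\P_P^\infty. \label{intro:Tpr}
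\end{align}
We say that $P$ satisfies $\T_{p,r}$ if $C_{p,r}<\infty$. The strongest of these inequalities, $\T_p:=\T_{p,1}$, goes back to Marton \cite{marton} for $p=1$ and to Talagrand \cite{talagrand} for $p=2$. (Some authors use the name $\T_p$ for the different inequality $W_p^p\le CH$.)

Risk measures give a reason to expect that the order $r$ does not matter. A \emph{loss function} is a convex nondecreasing $\ell:\R\to[0,\infty)$ with $\ell(0)=1<\ell(x)$ for $x>0$. Its shortfall risk measure $\rho(X)=\inf\{c:\E[\ell(X-c)]\le1\}$ has the penalty function
\begin{align}
\alpha(Q)=\inf_{t>0}\frac1t\big(1+\E[\ell^*(tZ)]\big), \label{intro:penalty}
\end{align}
where the star denotes convex conjugation. A central observation of \cite{lacker} is that, under regularity assumptions, the validity of an inequality $\gamma^*(cW_1)\le\alpha$ for some $c>0$ depends on $\ell$ and $\gamma$ only through $\ell\circ\gamma^*$. Holding this composition equal to $e^{t^2}$ leads to the inequalities
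\begin{align}
W_p(P,Q)^2\le C\log\ell(\alpha(Q)),\quad\text{for all }Q\in\P_P^\infty. \label{intro:loss}
\end{align}
The exponential loss gives $\T_p$. The loss $((1+x)^+)^{r/(r-1)}$ has penalty $\|Z\|_r-1$ and gives $\T_{p,r}$; see \cite[Section 3.1]{lacker}. On this basis, \cite[Corollary 5.7]{lacker} states that $\T_{p,\infty}$ is equivalent to $\T_p$ for $p=1$ and $p=2$, with an unspecified change of constant.

The case $p=2$ of that statement is incorrect. A fair coin on $\{0,1\}$ has $W_2(P,Q)^2=|Q(\{1\})-\frac12|$, so it satisfies $\T_{2,\infty}$ but not $\T_2$.\footnote{We refer throughout to the arXiv version of \cite{lacker}. Its argument for $p=2$ needs $\gamma^*(t)=t$. The corresponding $\gamma$ vanishes near the origin, so the integral criterion of \cite{lacker} does not apply to it.} This example says little about the principle itself, since the coin also violates $\T_{2,r}$ for every finite $r$. To measure what survives, define
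\[
K_{p,r}:=\sup\{C_{p,1}(P):C_{p,r}(P)\le1\},
\]
where the supremum is over all spaces $(\Omega,d)$ and all $P$. We prove the following.
\begin{enumerate}
\item For $p=1$ the optimal factor is
\[
K_{1,\infty}=\log4+\int_0^{1/2}\frac{du}{\log(1/u)}\approx1.765,
\]
and it is attained by an explicit law on $\R$ (Theorem \ref{th:one}).
\item For $1<r<\infty$, up to universal factors (Theorem \ref{th:order}),
\begin{align}
K_{p,r}\asymp r+\sqrt{\frac{1-1/r}{2/p-1}}\quad\text{if }1<p<2,\qquad\quad K_{p,r}\asymp r+\frac{1-1/r}{1-2/p}\quad\text{if }2<p<\infty. \label{intro:order}
\end{align}
\item One law on $[0,1]$ satisfies $\T_{p,\infty}$ for every $p$ and violates $\T_p$ for every $p>1$ (Proposition \ref{pr:line}).
\item Suppose that $\ell(x)=1+cx+O(x^2)$ at the origin, with $c>0$, and that $\log\ell(x)=o(x)$ at infinity. Then some law on $\R$ satisfies \eqref{intro:loss} with $p=2$ but violates $\T_2$ (Theorem \ref{th:loss}).
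\end{enumerate}
The last statement covers all R\'enyi orders $r>1$, and also losses growing as fast as $e^{x/\log x}$. Thus a divergence of finite order can be substituted for relative entropy for every $p$ \emph{except} $p=2$.

The same exponent is exceptional in a question which does not mention R\'enyi divergence. The inequality $\T_1$ is equivalent to a Gaussian moment condition \cite{dgw,bolley-villani}, and to Gaussian concentration with dimension-free constants \cite{milman}. As noted in \cite{dgw,milman}, measures with disconnected support rule out such a description of $\T_p$ for $p>1$. Theorem \ref{th:criterion} identifies what is missing. For $1<p<\infty$, $p\ne2$, and $q=p/(p-1)$, the inequality $\T_p$ holds if and only if $\T_1$ holds and
\[
\Var(f)\le\Lambda\,\big\||\nabla f|\big\|_{L^q(P)}^2
\]
for some $\Lambda<\infty$ and all bounded Lipschitz $f$. The constants are comparable up to factors depending only on $p$. Cattiaux and Guillin \cite{cattiaux-guillin} asked whether this equivalence holds for $p=2$, and Gozlan \cite{gozlan} showed that it does not. We have not found the positive result for the other exponents in the literature.

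These two papers are the closest to ours. In a Riemannian setting, Cattiaux and Guillin truncate the density and show that a Poincar\'e inequality and a Gaussian moment imply $W_2^2\le CH(1+\sqrt{\log^+(1/H)})$. The square root in \eqref{intro:order} comes from balancing the same two kinds of information. Gozlan builds his counterexamples as monotone images of an exponential law, and we follow him in this. The equivalence of the Poincar\'e inequality with $W_2^2\le C\Var(Z)$ is due to Jourdain \cite{jourdain} on the line and to Ledoux on manifolds; see Liu \cite{liu}, and Ding \cite{ding} for other orders. The failure of $\T_{2,2}\Rightarrow\T_2$ can be assembled from these results. Bobkov and Ding \cite{bobkov-ding} and Bobkov and Duggal \cite{bobkov-duggal} bound transport costs by powers of $\E[Z^r]-1$. Their inequalities correspond to polynomial moments, whereas the logarithm in \eqref{intro:Tpr} keeps us in the Gaussian regime.

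Our upper bounds for $p>1$ use the sets $\{Q:Q\le P/t\}$, which appear in the dual formula for expected shortfall. We flatten the peaks of a density gradually, passing from one of these sets to the next. A step at level $t$ has squared length of order at most $t^{1-2/p}$. For $p>2$ the steps are summable. For $p<2$, Gaussian concentration takes over once $t$ is small. Neither mechanism is available at $p=2$.

Section \ref{se:prelim} collects notation and standard facts. Section \ref{se:truncation} develops the flattening argument and derives the Poincar\'e criterion. The counterexamples are in Section \ref{se:counter}, and Section \ref{se:constants} determines $K_{p,r}$. Appendix \ref{ap:proof} contains the computation for $p=1$.

\section{Transport and divergence preliminaries} \label{se:prelim}

We write $\E$ for expectation under $P$, $\E^Q$ for expectation under $Q$, and $P_A=P(\,\cdot\,|A)$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The following abbreviations are in force everywhere:
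\[
\theta:=1-\frac2p,\qquad \beta:=1-\frac1r,\qquad q:=\frac p{p-1},\qquad G:=C_{1,\infty}(P).
\]
The constant $C_{p,r}$ is nondecreasing in $p$ and nonincreasing in $r$, so $G\le C_{p,r}$. Multiplying the metric by $c$ multiplies each $C_{p,r}$ by $c^2$.

We use freely the existence of optimal couplings, the weak lower semicontinuity of $W_p$, Kantorovich duality, and the optimality of monotone couplings on $\R$; see \cite{villani}. Mixing couplings shows that $W_p^p$ is jointly convex. In particular, for probability measures $M,M',R,R'$ and $0<c\le1$,
\begin{align}
M\ge cR\ \text{ and }\ M'-M=c(R'-R)\quad\Longrightarrow\quad W_p(M,M')\le c^{1/p}W_p(R,R'). \label{eq:common}
\end{align}
In the other direction, if $M\ge cR$ and $M'$ is arbitrary, there is a probability measure $R'$ with
\begin{align}
cR'\le M'\quad\text{and}\quad W_p(R,R')\le c^{-1/p}W_p(M,M'). \label{eq:restrict}
\end{align}
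Indeed, disintegrate an optimal coupling as $M(dx)\pi(x,dy)$ and take $R'=\int R(dx)\pi(x,\cdot)$.

Let $\Phi(z)=z\log z-z+1\ge0$, so that $H(Q|P)=\E[\Phi(Z)]$. We have $\Phi(z)\le(z-1)^2$ for $z\ge0$, and
\begin{align}
\Phi(z)\ge e^{-1}z\log z\ge\Phi(0),\quad\text{for }z\ge e. \label{eq:Phi}
\end{align}
Comparing second derivatives with $\Phi''(z)=1/z$ shows that if $Z\le\kappa$ and $1<r<\infty$, then
\begin{align}
\Var(Z)\le2\kappa H(Q|P),\qquad H_r(Q|P)\le\frac{\E[Z^r]-1}{r-1}\le r\kappa^{r-1}H(Q|P). \label{eq:compare}
\end{align}

For a Lipschitz function $f$, let $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/d(x,y)$, with the value zero at isolated points. We quote two results.

\begin{theorem}[Bobkov and G\"otze \cite{bobkov-gotze}] \label{th:BG}
We have $C_{1,1}\le2v$ if and only if $\log\E[e^{\lambda(f-\E f)}]\le v\lambda^2/2$ for all $\lambda\in\R$ and all $1$-Lipschitz $f$.
\end{theorem}

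\begin{theorem}[Section 3 of \cite{ags}] \label{th:HL}
Let $1<p<\infty$ and let $f$ be bounded and Lipschitz. Set $f_0=f$ and $f_t(x)=\inf_y\{f(y)+d(x,y)^p/(pt^{p-1})\}$. Then $(t,x)\mapsto f_t(x)$ is bounded and Lipschitz on $[0,1]\times\Omega$, and for each $x$ we have $\partial_tf_t(x)+q^{-1}|\nabla f_t|^q(x)\le0$ for almost every $t$.
\end{theorem}

In this notation, Kantorovich duality reads $p^{-1}W_p(P,Q)^p=\sup_f(\E^Q[f_1]-\E[f])$, with the supremum over bounded Lipschitz $f$.

Finally, we fix a coupling on the line. Let $U$ be uniform on $(0,1)$, and let $P$ be the law of $T(U)$ with $T$ nondecreasing. Given $Q\in\P_P^\infty$, set
\begin{align}
F(u)=\int_0^uZ(T(v))\,dv,\qquad V=\inf\{u:F(u)\ge U\}. \label{eq:quantile}
\end{align}
Then $F(V)=U$, and $T(V)$ has law $Q$.

\section{Truncation and a Poincar\'e criterion} \label{se:truncation}

\subsection{Moving between levels of expected shortfall}

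For $0<s\le1$, let $\Q_s$ be the set of probability measures $Q\le P/s$. These sets are weakly compact, and they decrease to $\Q_1=\{P\}$. Define
\[
w(s,t):=\sup_{R\in\Q_s}\ \min_{R'\in\Q_t}W_p(R,R').
\]
This is nonincreasing in $s$, nondecreasing in $t$, and satisfies $w(s,u)\le w(s,t)+w(t,u)$. The first estimate below uses Marton's argument \cite{marton}. It is a form of the known fact that concentration implies a non-tight transport inequality \cite{grs}.

\begin{lemma} \label{le:levels}
\begin{enumerate}
\item If $p\le2$ and $s\le1/e$, then $w(s,1)^2\le6G\log(1/s)$.
\item For every $p$ and every $0<t\le1$, we have $w(t/e,t)^2\lesssim C_{p,\infty}\,t^\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to prove (1) for $p=2$. Let $R\in\Q_s$, and let $\phi,\psi$ be bounded continuous functions with $\phi(x)-\psi(y)\le d(x,y)^2$. Let $a(u)$ be a $u$-quantile of $\phi$ under $R$, and $b(u)$ a $u$-quantile of $\psi$ under $P$. The sets $A=\{\phi\ge a(u)\}$ and $B=\{\psi\le b(u)\}$ satisfy $P(A)\ge s(1-u)$ and $P(B)\ge u$. Hence
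\[
a(u)-b(u)\le d(A,B)^2\le\big(W_1(P_A,P)+W_1(P,P_B)\big)^2\le2G\log\frac1{su(1-u)}.
\]
Integrating over $u\in(0,1)$ and using duality gives $W_2(R,P)^2\le2G(\log(1/s)+2)$, which proves (1).

For (2), let $s\le1/2$ and $R\in\Q_s$. The measure $Q=(P-sR)/(1-s)$ belongs to $\Q_{1-s}$, so $W_p(P,Q)^2\le2C_{p,\infty}s$. By \eqref{eq:restrict} there is $R'$ with $sR'\le Q$ and $W_p(R,R')^2\le2C_{p,\infty}s^\theta$. The mixture $R''=(R+(1-s)R')/(2-s)$ is at least as close to $R$, and
\[
s(2-s)R''\le sR+(1-s)Q=P.
\]
Thus $w(s,3s/2)^2\le2C_{p,\infty}s^\theta$. If $t\le1/2$, apply this with $s=(2/3)^kt$ for $k=1,2,3$, noting that $(2/3)^3<1/e$ and $|\theta|\le1$. If $t>1/2$, use instead $w(t/e,t)^2\le w(1/(2e),1)^2\le C_{p,\infty}\log(2e)$.
\end{proof}

\subsection{Flattening a density}

Given $m\ge1$ and $Q\in\P_P^\infty$, define
\begin{align}
t_j=Q\big(e^{mj}<Z\le e^{m(j+1)}\big),\qquad t=\sum_{j\ge1}t_j,\qquad u_j=\min(t,2^jt_j),\qquad w_j=w(u_je^{-3mj},u_j). \label{eq:layers}
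\end{align}
Unless indicated otherwise, sums over $j$ run over the finitely many $j\ge1$ with $t_j>0$. By \eqref{eq:Phi} and the definition of $u_j$,
\begin{align}
\sum_jmj\,t_j\le eH(Q|P),\qquad\sum_j\frac{t_j}{u_j}\le\sum_j\Big(\frac{t_j}t+2^{-j}\Big)\le2. \label{eq:sums}
\end{align}

\begin{lemma} \label{le:flatten}
There is a probability measure $Q'\le(e^m+2)P$ such that
\[
H(Q'|P)\le7H(Q|P)\qquad\text{and}\qquad W_p(Q,Q')^p\le\sum_jt_jw_j^p.
\]
\end{lemma}
\begin{proof}
Let $R_j$ be $Q$ conditioned on the $j$th layer. It belongs to $\Q_s$ for $s=t_je^{-m(j+1)}$, and $s\ge u_je^{-3mj}$. Choose $R_j'\in\Q_{u_j}$ with $W_p(R_j,R_j')\le w_j$, and set $Q'=Q+\sum_jt_j(R_j'-R_j)$. The bound on $W_p(Q,Q')$ follows from convexity.

The density of $Q'$ is $Z_0+Y$, where $Z_0=Z1_{\{Z\le e^m\}}$, $\E Y=t$, and $0\le Y\le2$ by \eqref{eq:sums}. We have $\Phi(Z_0)\le\Phi(Z)$ by \eqref{eq:Phi}, and $\Phi'\le2m$ on $(0,e^m+2]$. Therefore $H(Q'|P)\le H(Q|P)+2mt\le(1+2e)H(Q|P)$.
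\end{proof}

The lemma reduces a transport inequality to a local estimate and an estimate for one step:
\begin{align}
W_p(P,Q)^2&\le L\,H(Q|P),&&\text{for all }Q\le(e^m+2)P, \label{hyp:local}\\
w(ue^{-m},u)^2&\le S\,m\,u^\theta,&&\text{for all }0<u\le1. \label{hyp:step}
\end{align}
The first implies the second with $S=3L$. To see this, let $R\in\Q_{ue^{-m}}$ and $Q=(1-u)P+uR$. Then $Q\le(e^m+1)P$, and as in the last proof $H(Q|P)\le\Phi(1-u)+2mu\le3mu$. Now apply \eqref{eq:restrict} with $M=Q$, $M'=P$ and $c=u$. We keep the two constants separate because $S$ will sometimes be much smaller than $L$. Iterating \eqref{hyp:step} gives
\begin{align}
w(ue^{-nm},u)\le\sqrt{Sm}\,u^{\theta/2}\sum_{k=0}^{n-1}e^{-km\theta/2},\quad n\ge1. \label{eq:chain}
\end{align}

\begin{proposition} \label{pr:core}
Suppose that \eqref{hyp:local} and \eqref{hyp:step} hold for some $m\ge1$.
\begin{enumerate}
\item If $p<2$, then $C_{p,1}\lesssim L+G+\sqrt{SG/(m|\theta|)}$.
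\item If $p>2$, then $C_{p,1}\lesssim L+S+S/(m\theta)$.
\item If $2\le p\le4$, $m=1$ and $1<r<\infty$, then $W_p(P,Q)^2\lesssim(L+S\beta^{-1-\theta})H_r(Q|P)$ for all $Q\in\P_P^\infty$ with $H_r(Q|P)\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $Q$, abbreviate $H=H(Q|P)$ and $H_r=H_r(Q|P)$, and take $Q'$ from Lemma \ref{le:flatten}. Since $W_p(P,Q')^2\le7LH$, only $W_p(Q,Q')$ needs to be estimated.

(1) Put $\delta=|\theta|$. For fixed $j$, put $b=3mj$ and $\lambda=\log(1/u_j)$. Lemma \ref{le:levels}(1) and \eqref{eq:chain} give the two bounds
\[
w_j^2\le6G(\lambda+b),\qquad w_j^2\le(S/m)\,b^2e^{\delta(\lambda+b)}.
\]
If $b\ge\min(\lambda,1/\delta)$, then $\lambda\le be^{\delta\lambda}$, and the first bound gives $w_j^2\le12Gbe^{\delta\lambda}$. Otherwise, multiply the two bounds and use $e\delta\lambda\le e^{\delta\lambda}$ to get
\[
w_j^4\le12G\lambda\,(S/m)\,b^2e^{\delta\lambda+1}\le\frac{12SG}{m\delta}\,b^2e^{2\delta\lambda}.
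\]
In both cases $w_j^2\le\kappa\,mj\,u_j^{-\delta}$, where $\kappa=36G+3\sqrt{12SG/(m\delta)}$. As $\delta p/2=1-p/2$, H\"older's inequality and \eqref{eq:sums} yield
\[
\sum_jt_jw_j^p\le\kappa^{p/2}\sum_j(mj\,t_j)^{p/2}\Big(\frac{t_j}{u_j}\Big)^{1-p/2}\le2^{1-p/2}(e\kappa H)^{p/2}.
\]
Hence $W_p(Q,Q')^2\le2e\kappa H$.

(2) The sum in \eqref{eq:chain} is at most $\min(n,N)$, where $N=1+2/(m\theta)$. Since $u_j\le t$, we have $w_j^2\le Smt^\theta\min(3j,N)^2$. Let $\sigma=\sum_jjt_j\ge t$. Using $\min(3j,N)^p\le3jN^{p-1}$ and $2/p=1-\theta$, we find
\[
W_p(Q,Q')^2\le Smt^\theta(3\sigma N^{p-1})^{2/p}\le3Sm\sigma N^{1+\theta}.
\]
Now $m\sigma\le eH$ and $N^\theta\le(1+2/\theta)^\theta\le3$, so the right side is at most $9eSNH$.

(3) The case $r>2$ follows from the case $r=2$, so let $a=r-1\in[\beta,1]$. The function $\Phi_a(z)=z(z^a-1)/a-z+1$ equals $\Phi(z)+z\big((z^a-1)/a-\log z\big)$. It is thus nonnegative, and by \eqref{eq:Phi} it is at least $z(z^a-1)/(ea)$ for $z\ge e$. Moreover, $\E[\Phi_a(Z)]=(e^{aH_r}-1)/a\le2H_r$. Since $x^p\le24(e^x-1)$ for $x\ge0$, it follows that
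\[
\sum_jt_jj^p\le24a^{-p}\sum_jt_j(e^{aj}-1)\le48e\,a^{1-p}H_r.
\]
By \eqref{eq:chain} we have $w_j^2\le9Sj^2t^\theta$, and $t\le eH_r$ by \eqref{eq:sums}. Therefore
\[
W_p(Q,Q')^2\lesssim SH_r^\theta\,(a^{1-p}H_r)^{2/p}=Sa^{-1-\theta}H_r\le S\beta^{-1-\theta}H_r.\qedhere
\]
\end{proof}

\subsection{A Poincar\'e criterion}

For $1<p<\infty$, let $\Lambda_q=\Lambda_q(P)$ be the least constant such that
\[
\Var(f)\le\Lambda_q\big\||\nabla f|\big\|_{L^q(P)}^2
\]
for all bounded Lipschitz $f$. The next lemma adapts two known arguments: the comparison of $W_p$ with a negative Sobolev norm by Peyre \cite{peyre} and Ledoux \cite{ledoux}, and the linearization of Otto and Villani \cite{otto-villani}.

\begin{lemma} \label{le:poincare}
Let $1<p<\infty$. Then $W_p(P,Q)^2\le p^2\Lambda_q\Var(Z)$ for all $Q\in\P_P^\infty$. Conversely, $\Lambda_q\le\frac r2C_{p,r}$ for $1\le r<\infty$.
\end{lemma}
\begin{proof}
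Let $f_t$ be as in Theorem \ref{th:HL}, and set $N_t=\||\nabla f_t|\|_q$ and $Z_t=(1-t)^p+(1-(1-t)^p)Z$. For almost every $t\in(0,1)$, the inequalities of Cauchy--Schwarz and Young give
\[
\frac d{dt}\E[f_tZ_t]\le-\frac{(1-t)^p}qN_t^q+p(1-t)^{p-1}N_t\sqrt{\Lambda_q\Var(Z)}\le\frac1p\big(p^2\Lambda_q\Var(Z)\big)^{p/2}.
\]
Integrate and take the supremum over $f$ to obtain the first claim.

For the second, assume $C_{p,r}<\infty$ and let $f$ be bounded and Lipschitz with mean zero. For small $\eta>0$ let $Q_\eta=(1+\eta f)P$, so that $H_r(Q_\eta|P)=\frac r2\eta^2\Var(f)+o(\eta^2)$. Let $D_\epsilon(x)$ be the supremum of $|f(y)-f(x)|/d(x,y)$ over $0<d(x,y)<\epsilon$. Integrating $f(y)-f(x)$ against an optimal coupling, separately over $\{d<\epsilon\}$ and $\{d\ge\epsilon\}$, gives
\[
\eta\Var(f)\le\|D_\epsilon\|_q\,W_p(P,Q_\eta)+\operatorname{Lip}(f)\,\epsilon^{1-p}\,W_p(P,Q_\eta)^p.
\]
The last term is $o(\eta)$ because $p>1$. Sending $\eta\downarrow0$ shows $\Var(f)\le\frac r2C_{p,r}\|D_\epsilon\|_q^2$. Finally, $D_\epsilon$ decreases to $|\nabla f|$ as $\epsilon\downarrow0$.
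\end{proof}

By this lemma and \eqref{eq:compare}, conditions \eqref{hyp:local} and \eqref{hyp:step} hold with
\begin{align}
m=1,\qquad L=10p^2\Lambda_q,\qquad S=30p^2\Lambda_q. \label{eq:LS}
\end{align}
In reading the next theorem, keep in mind that $G\le C_{1,1}\le2G$, by Theorem \ref{th:one} below.

\begin{theorem} \label{th:criterion}
The following hold on every complete separable metric space.
\begin{enumerate}
\item If $1<p<2$, then $G+\Lambda_q\lesssim C_{p,1}\lesssim G+\Lambda_q+\sqrt{G\Lambda_q/|\theta|}$.
\item If $2<p<\infty$, then $\Lambda_q\lesssim C_{p,1}\lesssim p^2\Lambda_q/\theta$.
\item If $1<r<\infty$, then $G+\Lambda_2/r\lesssim C_{2,r}\lesssim G+\Lambda_2/\beta$.
\item If $1\le p<2$, then $G\le C_{p,\infty}\lesssim G/|\theta|$.
\end{enumerate}
In particular, for $1<p<\infty$ with $p\ne2$, the inequality $\T_p$ holds if and only if $\T_1$ holds and $\Lambda_q<\infty$.
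\end{theorem}
\begin{proof}
The lower bounds follow from $G\le C_{p,r}$ and Lemma \ref{le:poincare}. The upper bounds in (1) and (2) follow from \eqref{eq:LS} and Proposition \ref{pr:core}, which also proves the inequality in (3) for those $Q$ with $H_r(Q|P)\le1$.

To finish (3), use the layers \eqref{eq:layers} with $m=1$, together with the layer $\{Z\le e\}$, whose mass under $Q$ we call $t_0$. Conditioned on layer $j\ge0$, the measure $Q$ lies in $\Q_s$ with $s=t_je^{-j-1}$. We also have $t_j\log(1/t_j)\le(j+1)t_j+e^{-j-2}$. Convexity, Lemma \ref{le:levels}(1) and \eqref{eq:sums} then give
\[
W_2(P,Q)^2\le6G\sum_{j\ge0}t_j\Big(j+1+\log\frac1{t_j}\Big)\le6G\big(3+2eH(Q|P)\big).
\]
This is $\lesssim GH_r(Q|P)$ when $H_r(Q|P)\ge1$.

For (4), let $Q\ne P$ and $s=1/\|Z\|_\infty$. If $s\le1/e$, Lemma \ref{le:levels}(1) applies directly. Otherwise write $P=sQ+\epsilon R$, where $\epsilon=1-s\le H_\infty(Q|P)$. Both $Q$ and $R$ belong to $\Q_{\epsilon/e}$, so \eqref{eq:common} gives
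\[
W_p(P,Q)^2\le4\epsilon^{2/p}w(\epsilon/e,1)^2\le24G\epsilon^{1+|\theta|}\log(e/\epsilon)\le24G\epsilon/|\theta|.\qedhere
\]
\end{proof}

\section{Counterexamples on the line} \label{se:counter}

\subsection{The divergence of infinite order}

Theorem \ref{th:criterion}(4) shows that $\T_{p,\infty}$ is merely $\T_1$ when $p<2$. On the line it has a simple description for every $p$.

\begin{proposition} \label{pr:line}
Let $P$ be a law on $\R$ with quantile function $T$. Then
\[
C_{p,\infty}\asymp\sup_{0<\epsilon<1}\frac{\omega_p(\epsilon)^2}{-\log(1-\epsilon)},\quad\text{where}\quad\omega_p(\epsilon)^p=\frac1{1-\epsilon}\int_0^{1-\epsilon}|T(u+\epsilon)-T(u)|^p\,du.
\]
If $T$ is the Cantor function, then $P$ satisfies $\T_{p,\infty}$ for every $p$ and violates $\T_p$ for every $p>1$.
\end{proposition}
\begin{proof}
Let $Q\in\Q_{1-\epsilon}$ and use the coupling \eqref{eq:quantile}. As $F'\le1/(1-\epsilon)$, both $V$ and $U$ lie between $(1-\epsilon)U$ and $(1-\epsilon)U+\epsilon$. Thus $w(1-\epsilon,1)\le\omega_p(\epsilon)$. The laws of $T((1-\epsilon)U)$ and $T((1-\epsilon)U+\epsilon)$ belong to $\Q_{1-\epsilon}$ and are at distance $\omega_p(\epsilon)$, so $\omega_p(\epsilon)\le2w(1-\epsilon,1)$. This proves the formula.

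The Cantor function is H\"older continuous with exponent $\log2/\log3>1/2$, so $\omega_p(\epsilon)\lesssim\sqrt\epsilon$. The corresponding $P$ has support $[0,1]$ and is concentrated on the dyadic rationals. Cover these by an open set $O$ of Lebesgue measure at most $1/2$, and let $f(x)$ be the Lebesgue measure of $([0,1]\cap(-\infty,x])\setminus O$. Then $\Var(f)>0$ while $|\nabla f|=0$ $P$-almost surely. Hence $\Lambda_q=\infty$, and Lemma \ref{le:poincare} excludes $\T_p$.
\end{proof}

\subsection{Subexponential loss functions}

The next examples satisfy the Poincar\'e inequality. They contain long exponential stretches, placed so far into the tail that a subexponential loss function fails to detect them.

\begin{theorem} \label{th:loss}
Let $\ell$ be a loss function such that $\ell(x)=1+cx+O(x^2)$ as $x\to0$, for some $c>0$, and $\log\ell(x)=o(x)$ as $x\to\infty$. Define $\alpha$ by \eqref{intro:penalty}. There exist a law $P$ on $\R$ which violates $\T_2$ and a constant $C<\infty$ such that
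\[
W_2(P,Q)^2\le C\log\ell(\alpha(Q)),\quad\text{for all }Q\in\P_P^\infty.
\]
\end{theorem}
\begin{proof}
Replacing $\ell(x)$ by $\ell(x/c)$ multiplies $\alpha$ by $c$ and leaves $\ell(\alpha)$ unchanged. We may therefore assume $c=1$, so that $\ell(x)\ge1+x$. Below, $C$ denotes constants which do not depend on $Q$.

\textbf{Step 1: The penalty function.} Let $\phi=1+\ell^*$ on $[0,\infty)$. This function is convex, nonnegative and zero at $1$. The expansion of $\ell$ at the origin bounds it below by a positive multiple of $\min(|z-1|,|z-1|^2)$. For each $k$ we have $\phi(z)\ge kz\log z-\ell(k\log z)$, so $\phi(z)/(z\log z)\to\infty$. Consequently $\phi\ge c_0\Phi$ for some $c_0>0$, and
\[
g(x):=\min\Big\{x,\ \inf_{y\ge x}\frac{\phi(e^y/2)}{ye^y}\Big\},\quad x\ge1,
\]
is nondecreasing and tends to infinity.

Since $t^{-1}\E[\Phi(tZ)]=H(Q|P)+\Phi(t)/t$, we have $\alpha(Q)\ge c_0H(Q|P)$. If $\alpha(Q)<c_0/10$, the same identity restricts the infimum in \eqref{intro:penalty} to $t\in[1/2,2]$. For such $t$ and $z>e$ we have $\phi(tz)/t\ge\frac12\phi(z/2)\ge\frac12z\log z\,g(\log z)$. With the layers \eqref{eq:layers} for $m=1$, we conclude that
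\begin{align}
H(Q|P)+\sum_jt_j\,j\,g(j)\le C\alpha(Q),\quad\text{if }\alpha(Q)<c_0/10. \label{pf:penalty}
\end{align}

\textbf{Step 2: The measure.} For $k\ge1$ choose $b_k\ge16^k$ with $g(b_k/16^k)\ge16^k$. Let $X$ have the standard exponential law $\mu$, and let $P$ be the law of $T(X)$, where
\[
T(x)=\sum_{k\ge1}2^kb_k^{-1/2}\min\big((x-a_k)^+,b_k\big)
\]
for a sequence $0<a_k\uparrow\infty$. On $[0,a_{k+1}]$ the function $T$ is at most $\sum_{i\le k}2^i\sqrt{b_i}$. We can thus let $a_k$ grow so quickly that $\ell(e^{x^2})$ is $P$-integrable.

The concave function $\omega(x)=\sum_k2^kb_k^{-1/2}\min(x,b_k)$ is a modulus of continuity for $T$, and $\omega(x)\le x$. Its $k$th term is at most $2^{-k}\sqrt x$ if $x\le b_k/16^k$, and at most $2^k\sqrt x\le2^{-k}\sqrt{xg(x)}$ otherwise. Hence
\begin{align}
\omega(x)^2\le x(1+g(x)),\quad x\ge1. \label{pf:modulus}
\end{align}

Let $Q_k$ be the law of $T(X+b_k1_{\{X>a_k\}})$. The law of $X+b_k1_{\{X>a_k\}}$ has a bounded density and entropy $b_ke^{-a_k}$ relative to $\mu$. So $Q_k\in\P_P^\infty$ and $H(Q_k|P)\le b_ke^{-a_k}$. The coupling of $P$ and $Q_k$ through $X$ is monotone. On the event $\{a_k<X<a_k+b_k/2\}$, whose probability is at least $e^{-a_k}/2$, it moves mass by at least $2^{k-1}\sqrt{b_k}$. Therefore $C_{2,1}\ge4^k/8$ for every $k$, and $\T_2$ fails.

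\textbf{Step 3: Small penalties.} It is classical that $\Lambda_2(\mu)\le4$; the calculation is recalled in Lemma \ref{le:exp}. Since $T$ is $1$-Lipschitz, $\Lambda_2(P)\le4$ as well. Let $R\le e^{3j}P/u$, with density $Z_R$, and lift it to the measure $(Z_R\circ T)\mu$. By \eqref{eq:LS} and \eqref{eq:chain} for $\mu$, there are random variables $Y,Y'$ such that $Y$ has the lifted law, the law of $Y'$ is at most $\mu/u$, and $\|Y-Y'\|_2\le Cj$. Then $T(Y)$ has law $R$, the law of $T(Y')$ is in $\Q_u$, and concavity gives
\[
|T(Y)-T(Y')|\le\big(1+|Y-Y'|/j\big)\,\omega(j).
\]
Thus $w_j\le C\omega(j)$ for the measure $P$. Combining Lemma \ref{le:flatten} with \eqref{eq:LS}, \eqref{eq:sums}, \eqref{pf:penalty} and \eqref{pf:modulus}, we obtain
\[
W_2(P,Q)^2\le CH(Q|P)+C\sum_jt_j\,j\,(1+g(j))\le C\alpha(Q),\quad\text{if }\alpha(Q)<c_0/10.
\]

\textbf{Step 4: Large penalties.} Since $\ell(-\infty)<1$, dominated convergence provides $c_1>0$ with $\int\ell(e^{x^2}-c_1)\,dP\le1$. Young's inequality and \eqref{intro:penalty} then give $\int e^{x^2}dQ\le\alpha(Q)+c_1$. By Jensen's inequality,
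\[
W_2(P,Q)^2\le2\int x^2\,dQ+2\int x^2\,dP\le2\log(1+\alpha(Q))+C.
\]
Together with Step 3, this shows $W_2(P,Q)^2\le C\log(1+\alpha(Q))\le C\log\ell(\alpha(Q))$ for all $Q\in\P_P^\infty$.
\end{proof}

\section{Optimal constants and extremal examples} \label{se:constants}

\subsection{The first order inequality}

By Kantorovich duality, $C_{1,\infty}\le1$ means that every centered $1$-Lipschitz loss has expected shortfall at most $\sqrt{\log(1/s)}$ at each tail probability $s$. The next theorem, proved in the appendix, gives the best quadratic bound this implies for the entropic risk of such losses.

\begin{theorem} \label{th:one}
We have
\[
K_{1,\infty}=\log4+\int_0^{1/2}\frac{du}{\log(1/u)}.
\]
The supremum is attained by the law of a symmetric random variable $\xi$ with $|\xi|=\sqrt Y-1/(2\sqrt Y)$, where $Y-\log2$ is standard exponential.
\end{theorem}

\subsection{Two families of examples}

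The first family, two atoms joined by a thin bridge, accounts for the term $r$ in \eqref{intro:order}.

\begin{lemma} \label{le:bridge}
If $1<p<\infty$ and $1<r<\infty$, then $K_{p,r}\gtrsim r$.
\end{lemma}
\begin{proof}
Choose $0<h\le1/4$ with $h^{1-1/p}\le1/r$, and let $P$ be the law of $T(U)$ for $T(u)=\min((u-\frac12)^+,h)$. The function $f(x)=\min((x-h/3)^+,h/3)$ has $\Var(f)\ge\frac18(h/3)^2$ and $\E|\nabla f|^q=h/3$. By Lemma \ref{le:poincare},
\[
C_{p,1}\ge2\Lambda_q\ge h^{2/p}/36.
\]

Given $Q$, let $\eta=\E[(Z-1)^+]$. In \eqref{eq:quantile} we have $|F(u)-u|\le\eta$, and so $|V-U|\le\eta$. Hence $|T(V)-T(U)|$ is at most $\min(\eta,h)$ and vanishes outside an event of probability $h+2\eta$. This gives $W_p(P,Q)\le3\eta h^{1/p}$. By Pinsker's inequality $C_{p,1}$ is finite, so rescaling the metric shows $K_{p,r}\ge1$. This suffices when $r<2$.

Now let $r\ge2$. Since also $W_p(P,Q)\le h$, we have $W_p(P,Q)\le3h^{1/p}\min(\eta,1/r)$. The inequality $z^r\ge1+r(z-1)+\frac12r(r-1)((z-1)^+)^2$ implies
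\[
H_r(Q|P)\ge\frac1{r-1}\log\Big(1+\frac{r(r-1)}2\eta^2\Big)\ge\frac r4\min(\eta,1/r)^2.
\]
Thus $C_{p,r}\le36h^{2/p}/r$, and $K_{p,r}\ge r/36^2$.
\end{proof}

The second family consists of a single exponential stretch. It accounts for the singularity at $p=2$ from both sides.

\begin{lemma} \label{le:exp}
Let $a>0$ and $b\ge2$, and let $P$ be the law of $\min((X-a)^+,b)$, where $X$ is standard exponential. Then
\[
C_{p,1}\ge\frac{be^{\theta a}}{16}\quad(p\ge1),\qquad\quad G\le\frac{2b^2}a,\qquad\quad\Lambda_q\le4e^{\theta(a+b)}\quad(p\ge2).
\]
\end{lemma}
\begin{proof}
The measure $Q=(1-e^{-a})\delta_0+e^{-a}\delta_b$ has $H(Q|P)=be^{-a}$. The monotone coupling moves mass by at least $b/2$ on $\{a<X<a+b/2\}$, so $W_p(P,Q)^p\ge\frac12e^{-a}(b/2)^p$. This gives the first bound.

Next let $Q\in\P_P^\infty$ be arbitrary, with $\lambda=H_\infty(Q|P)$ and $\eta=\sup_A|Q(A)-P(A)|$. Then $W_1(P,Q)\le b\eta$ and $\eta\le1-e^{-\lambda}\le\min(1,\lambda)$. The supremum may be restricted to sets not containing $0$, so also $\eta\le e^{\lambda-a}$. If $\lambda\ge a/2$, then $\eta^2\le1\le2\lambda/a$. If not, then $\eta^2\le\lambda e^{-a/2}\le2\lambda/a$. This gives the second bound.

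For the third, let $f$ be Lipschitz and put $g(x)=f(\min(x,b))-f(0)$ for $x\ge0$. On the half-line, $g(x)e^{-x/2}$ is the convolution of $g'(x)e^{-x/2}$ with $e^{-x/2}$. The latter has $L^k(dx)$ norm at most $2$ for each $k\in[1,2]$. Young's convolution inequality and the identity $2/q=1+\theta$ give
\[
\Var(f)\le e^{-a}\int_0^\infty g^2e^{-x}dx\le4e^{-a}\Big(\int_0^b|f'|^qe^{-qx/2}dx\Big)^{2/q}\le4e^{-a+\theta b}\Big(\int_0^b|f'|^qe^{-x}dx\Big)^{2/q}.
\]
The last integral is at most $e^a\,\E|\nabla f|^q$.
\end{proof}

\subsection{The comparison theorem}

We can now assemble the answer for $p>1$.

\begin{theorem} \label{th:order}
Let $1<p<\infty$ and $1<r\le\infty$. If $p=2$ or $r=\infty$, some law on $\R$ satisfies $\T_{p,r}$ but not $\T_p$. In all other cases $\T_{p,r}$ is equivalent to $\T_p$, and
\[
K_{p,r}\asymp\begin{cases}r+\sqrt{\beta/|\theta|}&\text{if }p<2,\\ r+\beta/\theta&\text{if }p>2,\end{cases}
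\]
where $\beta=1-1/r$, $\theta=1-2/p$, and the implied constants are universal.
\end{theorem}
\begin{proof}
The first claim follows from Proposition \ref{pr:line} when $r=\infty$. When $p=2$ and $r<\infty$, it follows from Theorem \ref{th:loss} with $\ell(x)=((1+x)^+)^{1/\beta}$. Assume from now on that $p\ne2$ and $r<\infty$.

\textbf{Upper bound.} Suppose $C_{p,r}\le1$, so that $G\le C_{p,\infty}\le1$. Take $m=\max(1,1/(r-1))$, and note that $1/m\le2\beta$. By Proposition \ref{pr:core}, it suffices to verify \eqref{hyp:local} and \eqref{hyp:step} with $L\lesssim r$ and $S\lesssim1$. If $r\le2$, then $(e^m+2)^{r-1}\le e^2$, so \eqref{eq:compare} allows $L=2e^2$ and hence $S=6e^2$.

If $r>2$, then $m=1$, and Lemma \ref{le:levels}(2) gives $S\lesssim1$. To prove \eqref{hyp:local}, let $Z\le5$ and write $\chi^2=\Var(Z)\le10H(Q|P)$. We first bound the density away from zero. The set $B=\{Z\ge1/2\}$ satisfies $P(B)\ge1/9$ and $P(B^c)\le4\chi^2$. Put $c=P(B)/2$ and $Q_1=Q+c(P-P_B)$. Since $Q\ge cP_B$, \eqref{eq:common} gives
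\[
W_p(Q,Q_1)^2\le W_p(P_B,P)^2\le\log\frac1{P(B)}\le9P(B^c)\le36\chi^2.
\]
The density $Z_1=Z-\frac121_B+c$ of $Q_1$ satisfies $Z_1\ge c\ge1/18$ and $\|Z_1-1\|_2\le2\chi$.

Now join $P$ to $Q_1$ by the measures $M_k=P+\frac kn(Q_1-P)$, $0\le k\le n$. We have $M_k\ge cP$ and $M_{k+1}-M_k=c(R-P)$, where $R=P+(Q_1-P)/(nc)$. For large $n$, this $R$ is a probability measure with density at most $1+1/r$. By \eqref{eq:common} and \eqref{eq:compare},
\[
W_p(M_k,M_{k+1})^2\le H_r(R|P)\le er\,H(R|P)\le er\Big(\frac{2\chi}{nc}\Big)^2.
\]
Summing the distances gives $W_p(P,Q_1)\le36\sqrt{er}\,\chi$. Hence $L\lesssim r$.

\textbf{Lower bound.} Lemma \ref{le:bridge} gives the term $r$. For the other term we use the law of Lemma \ref{le:exp}. If $p<2$, take $a=4/|\theta|$ and $b=\sqrt{a/\beta}\ge2$. Then $G\le2/\beta$ and $\Lambda_2\le4$, so Theorem \ref{th:criterion}(3) gives $C_{p,r}\le C_{2,r}\lesssim1/\beta$. On the other hand $C_{p,1}\gtrsim b$, and therefore
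\[
K_{p,r}\gtrsim b\beta=2\sqrt{\beta/|\theta|}.
\]

If $p>2$, we may assume $\theta<\min(\beta,1/2)$, since otherwise $\beta/\theta\le2$. Then $p<4$ and $\beta^{-\theta}\le\beta^{-\beta}\le2$. Take $b=2/\theta$ and $a$ so large that $e^{\theta a}\ge b^2$. Now $\Lambda_q\lesssim e^{\theta a}$, so \eqref{eq:LS} and Proposition \ref{pr:core}(3) give
\[
W_p(P,Q)^2\lesssim\beta^{-1}e^{\theta a}H_r(Q|P)
\]
when $H_r(Q|P)\le1$. The same holds when $H_r(Q|P)>1$, because $W_p(P,Q)\le b$. Since $C_{p,1}\ge be^{\theta a}/16$, we conclude that $K_{p,r}\gtrsim b\beta=2\beta/\theta$.
\end{proof}

\begin{remark}
The same family shows that the rates of blow-up in Theorem \ref{th:criterion}(1) and (2) are optimal as $p\to2$. For $p<2$, the choice $a=b^2=4/|\theta|$ gives $G\le2$ and $\Lambda_q\le\Lambda_2\le4$, while $C_{p,1}\gtrsim|\theta|^{-1/2}$. For $p>2$, the choice $b=2/\theta$ gives $C_{p,1}\gtrsim\Lambda_q/\theta$.
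\end{remark}

\appendix

\section{Proof of Theorem \ref{th:one}} \label{ap:proof}

We reduce the problem to one law which is extremal for the convex order $\le_{\mathrm{cx}}$. Davis and Power \cite{davis-power} use a reduction of this kind for a different subgaussian comparison. Recall that for integrable random variables with equal means, $A\le_{\mathrm{cx}}B$ holds if and only if, for every $u\in(0,1)$, the integral over $(1-u,1)$ of the quantile function of $A$ is at most that of $B$ \cite[Section 3.A]{shaked}.

Let $g(u)=u\sqrt{\log(1/u)}$ and $h(y)=\sqrt y-1/(2\sqrt y)$, so that $g'(u)=h(\log(1/u))$. The function $h$ is positive, increasing and concave on $[\log2,\infty)$. The quantile function $T$ of $\xi$ satisfies $T(1-u)=-T(u)=g'(u)$ for $u<1/2$. Thus
\begin{align}
\int_{1-u}^1T=g(\min(u,1-u)),\quad0<u<1. \label{pf:tails}
\end{align}
The variance of $\xi$ is
\[
v=\E\Big[Y-1+\frac1{4Y}\Big]=\log2+\frac12\int_0^{1/2}\frac{du}{\log(1/u)},
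\]
and Jensen's inequality gives $v\ge\log2+1/(4+4\log2)>0.84$. We must show that $K_{1,\infty}=2v$.

\textbf{Step 1: The exponential moments of $\xi$.} Let $N$ be standard normal. For $y\ge\log2$, let $x(y)$ be the point which $N$ exceeds with probability $e^{-y}$, so that $x(Y)$ has the law of $|N|$. If $\nu$ denotes the hazard rate of $N$, then $x'=1/\nu(x)$. Also $\nu'\le1$, since $1-\nu'(x)=\Var(N\,|\,N>x)$. Hence $y\mapsto\nu(x(y))^2$ has derivative at most $2$, and
\[
\nu(x(y))^2\le\frac2\pi+2(y-\log2)\le2y-\frac23.
\]
With $z=1/(2y)$ we have $h'(y)^2=(1+z)^2/(4y)$. Therefore
\[
\Big(\frac{h'(y)}{x'(y)}\Big)^2\le\frac12\Big(1-\frac{2z}3\Big)(1+z)^2\le\frac{125}{162}<v,
\]
the middle expression being largest at $z=2/3$. So $\sqrt v\,x-h$ is increasing, and $vx^2-h^2$ changes sign once, from negative to positive. As $\xi^2$ and $vN^2$ have the same mean, it follows that $\xi^2\le_{\mathrm{cx}}vN^2$. The function $s\mapsto\cosh(\lambda\sqrt s)$ is convex on $[0,\infty)$, so
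\begin{align}
\E[e^{\lambda\xi}]\le e^{v\lambda^2/2},\quad\lambda\in\R. \label{pf:subgaussian}
\end{align}

\textbf{Step 2: The upper bound.} Suppose $C_{1,\infty}(P)\le1$, and let $f$ be $1$-Lipschitz with mean zero and quantile function $T_f$. Then
\[
\int_{1-u}^1T_f=u\sup_{Q\in\Q_u}\E^Q[f]\le g(u).
\]
The left side also equals $-\int_0^{1-u}T_f$, which is at most $g(1-u)$ by the same bound applied to $-f$. By \eqref{pf:tails}, $f\le_{\mathrm{cx}}\xi$. Now \eqref{pf:subgaussian} and Theorem \ref{th:BG} give $C_{1,1}(P)\le2v$.

\textbf{Step 3: The extremal law, for $s\le1/2$.} From now on $P$ is the law of $\xi$. Applying Theorem \ref{th:BG} to $f(x)=x$ and letting $\lambda\to0$ shows $C_{1,1}\ge2v$. It remains to prove that
\begin{align}
W_1(P,Q)\le\sqrt{\log(1/s)},\quad\text{for all }Q\in\Q_s,\ 0<s<1. \label{pf:goal}
\end{align}
Suppose first that $s\le1/2$, and put $k=1/s-1\ge1$. With $F$ as in \eqref{eq:quantile}, let $\Delta(u)=F(u)-u$. Then $\Delta(0)=\Delta(1)=0$ and $-1\le\Delta'\le k$. The formula for $W_1$ in terms of distribution functions reads $W_1(P,Q)=\int|\Delta|\,dT$.

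The measure $dT$ is symmetric about $1/2$, where it has an atom of size $J=2h(\log2)>0.46$. On $(0,1/2)$ it has density $\tau=-g''$, and $u\tau(u)=h'(\log(1/u))$ is increasing. We compare $\Delta$ with $\Delta_0(u)=\min(ku,1-u)$. This is the function obtained by conditioning $P$ on its lower tail of mass $s$, so
\[
\int\Delta_0\,dT=g(s)/s=\sqrt{\log(1/s)}.
\]

After reflecting $Q$ if necessary, we may assume $\Delta(1/2)\ge0$. Let $1-b$ be the first zero of $\Delta$ in $[1/2,1]$. The slope constraints give $-u\le\Delta(u)\le\Delta_0(u)$ for all $u$. Since $u\le\Delta_0(u)$ on $[0,1/2]$ and $\Delta\ge0$ on $[1/2,1-b]$, we have $|\Delta|\le\Delta_0$ on $[0,1-b]$. If $b=0$ we are done, so assume $b>0$.

On $[0,1-b]$ we also have $\Delta(u)\le1-b-u$. Hence $\Delta_0-|\Delta|$ is at least $b$ at $u=1/2$, and at least $\min(b,1-2u)\ge b(1-2u)$ for $s\le u<1/2$. It follows that
\begin{align}
\int_{(0,1-b]}(\Delta_0-|\Delta|)\,dT\ge bJ+b\int_s^{1/2}(1-2u)\tau(u)\,du. \label{pf:deficit}
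\end{align}
Parametrize the remaining interval as $1-bu$ with $0<u<1$. At this point $\Delta\le\Delta_0=bu$, while the slope constraints give $-\Delta\le b\min(ku,1-u)$. So $|\Delta|-\Delta_0\le b\min((k-1)u,(1-2u)^+)$. Using the symmetry of $dT$ and the inequality $b\tau(bu)\le\tau(u)$, we obtain
\begin{align}
\int_{(1-b,1)}(|\Delta|-\Delta_0)\,dT\le b(k-1)\int_0^su\tau(u)\,du+b\int_s^{1/2}(1-2u)\tau(u)\,du. \label{pf:excess}
\end{align}
Integration by parts gives
\[
(k-1)\int_0^su\tau(u)\,du=(k-1)\big(g(s)-sg'(s)\big)=\frac{1-2s}{2\sqrt{\log(1/s)}}.
\]
This is at most $1/(2\sqrt{\log4})<0.43$ if $s\le1/4$, and at most $1/(4\sqrt{\log2})<0.31$ if $1/4\le s\le1/2$. In both cases it is less than $J$. The right side of \eqref{pf:excess} is therefore at most that of \eqref{pf:deficit}, which proves \eqref{pf:goal} for $s\le1/2$.

\textbf{Step 4: The extremal law, for $s>1/2$.} Write $P=sQ+(1-s)R$ with $R\in\Q_{1-s}$. Then $s(Q-P)=(1-s)(P-R)$, so Kantorovich duality and Step 3 give
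\[
sW_1(P,Q)=(1-s)W_1(P,R)\le g(1-s).
\]
The function $u\log(1/u)/(1-u)$ is increasing on $(0,1)$. Comparing its values at $1-s$ and $s$ shows that $g(1-s)\le g(s)$. This proves \eqref{pf:goal}, and with it the theorem. \qed

\end{document}
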